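# PARETO TAILS FROM WEAK COMMON SHOCKS AT COMPETITIVE NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin game dynamics of Marsili and Zhang for $n$ identical players with bounded strategies, at a perfectly competitive equilibrium with diminishing returns. The players feel additive Gaussian shocks: a common one of strength $D_0$ and individual ones of strength $D$. We take $D\ll D_0\ll1$, with $nD_0$ tending to a positive or infinite limit and $D$ not exponentially small in $1/D_0$. The stationary gap between two players is then governed by one explicit number $\nu$. If $\nu>0$, the rescaled gap converges to a Student law, and a Pareto tail of exponent $\nu$ extends from the scale $\sqrt{D/D_0}$ up to gaps of order one. If $\nu<0$, gaps of order one keep a positive probability although all the noise vanishes. When $nD_0\to\infty$, the exponent does not depend on the noise: it is the slope of the players' risk tolerance. It equals $1/(1-\alpha)$ for returns $x^\alpha$, and $1$ for logarithmic returns. No potential is assumed, and the estimates are uniform in $n$.

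## 1. Introduction

Power laws are common in economic data. Yet a system held at a stable equilibrium and shaken by weak additive noise normally has Gaussian fluctuations. A theory of economic fluctuations which starts from equilibrium has to reconcile these two facts.

Marsili and Zhang [1, 2] looked for the answer in competition. They let each of $n$ players follow the gradient of his own utility in a thermal noise. At a competitive Nash equilibrium the force pulling the players together is only of order $1/n$, so their Gaussian approximation gives a variance proportional to $n$. They compared this inequality with Pareto's law, but derived no power law.

We show that their dynamics does produce one. Its source is the part of the noise which is common to all players, and which cancels from the differences between players at linear order. Once $n$ is of order $1/D_0$, its nonlinear effect is as strong as the restoring force. For larger $n$ it dominates.

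We consider identical players with strategies in a bounded interval. We assume perfect competition, meaning that at one level of the aggregate all strategies pay the same, and diminishing returns. The noise is weak and mostly common, as specified in (4). Under these conditions we prove the following.

1. The gap between two players is controlled by an explicit number $\nu$. For $nD_0\to\infty$ it is the slope of the risk tolerance, known in economics as *cautiousness* [3], and it depends on neither noise strength.
2. If $\nu>0$, the rescaled gaps converge jointly to a Student law with $\nu$ degrees of freedom.
3. If $\nu>0$, the Pareto tail persists in the nonlinear system up to gaps of order one, with an arbitrarily small error in the exponent. The moments show multiscaling: the $q$-th one is $(D/D_0)^{\min(q,\nu)/2+o(1)}$.
4. If $\nu<0$, inequality of order one survives as the noise vanishes. This can happen at a strict and linearly stable Nash equilibrium.

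These results concern the stationary law, that is, the statistics of one market over time. We do not claim a Pareto law across the players of one market at a fixed instant.

Section 2 describes the mechanism and earlier work. Section 3 gives the model and the theorem. Section 4 derives an equation for the gaps, and Section 5 proves the theorem and applies it to examples. The last section lists what remains open.

## 2. Competition and power laws

### 2.1. The commons with diminishing returns

Let player $i$ spend an effort $x_i$ on a common resource and receive

$$u_i=(1-\bar x)\,\Psi(x_i),\qquad \bar x=\frac1n\sum_j x_j. \tag{1}$$

The choice $\Psi(x)=x$ is the Cournot game of [1]. Concave powers arise, for instance, with prospect-theoretic players [4]. For large $n$, competition exhausts the resource and $\bar x\simeq1$.

The following heuristic explains the result. A common shock $\delta$ moves all players equally. The market then brings $\bar x$ back, and player $i$ retreats in proportion to $\Psi'(x_i)$. A small gap between two players is therefore multiplied by about $1-\delta\,\Psi''/\Psi'$, so additive noise has become multiplicative.

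Apart from the force of order $1/n$, the only systematic force on the gap is of second order in $\delta$. The drift and the variance of the logarithm of the gap are thus both proportional to $D_0$. Their ratio fixes the tail exponent, and $D_0$ cancels from it.

### 2.2. Multiplicative noise and synchronization

With individual noise alone, the steady states of noisy gradient play in a large population are logit equilibria [5]. Power laws are usually obtained instead from multiplicative shocks, following Kesten [6]. In random growth models such shocks are assumed from the start [7]. A universal exponent has also been found in the critical case of an exchange game [8].

Power laws and anomalous moments near a synchronized state are known in physics as on–off intermittency [9]. The closest antecedent concerns uncoupled oscillators under weak common and individual noise [10]. There a formal averaging gives a Lorentzian law for small phase differences, which corresponds to $\nu=1$.

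Rigorous results cover two-point motions of stochastic flows [11], linear equations with an externally driven damping [12], and noise-induced drift along a manifold of rest points in fixed dimension [13]. For mean-field systems with common noise, uniqueness of the stationary state is proved in [14] when the interaction contracts strongly towards the mean.

In our problem there is no such contraction. The damping is generated by the players themselves, and their number is unbounded. The Lamperti change of variables, perturbed test functions and power-type Lyapunov functions used below are classical tools. To our knowledge, the formula for $\nu$, the transition at $\nu=0$ in these games, and the bounds uniform in $n$ are new.

## 3. The model

Player $i$ chooses $x_i\in I=[a,b]$ and receives $u(x_i,\bar x)$, where $u(x,y)$ is smooth on $I^2$. A bar denotes an average over players. The dynamics is

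$$dx_i=\Big(u_x+\frac1n u_y\Big)(x_i,\bar x)\,dt+\sqrt{2D}\,dW_i+\sqrt{2D_0}\,dW_0+dK_i . \tag{2}$$

Here $D,D_0>0$, and $W_0,\dots,W_n$ are independent Brownian motions. The reflection term $K_i$ increases only when $x_i=a$ and decreases only when $x_i=b$. This is the dynamics of [1], with identical players, confined to an interval.

Equation (2) has a unique solution [15]. Since the state space is compact and the noise is nondegenerate, there is a unique stationary law, which is exchangeable. We write $\mathbb P$ and $\langle\cdot\rangle$ for stationary probabilities and averages.

We make two assumptions.

**(C) Perfect competition.** For some $y^*\in(a,b)$ and some smooth $\psi>0$ on $I^2$,
$$u_x(x,y)=(y^*-y)\,\psi(x,y).$$

**(R) Diminishing returns.** The function $A=-\psi_x/\psi$ satisfies $A(x,y^*)>0$ for all $x\in I$.

For $y\ne y^*$ we have $A=-u_{xx}/u_x$, the Arrow–Pratt coefficient. A star denotes a value at $(y^*,y^*)$. Define the risk tolerance $\tau$, near $y^*$, and a constant $\gamma$ by

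$$\tau(y)=\frac1{A(y,y)},\qquad \gamma=-(u_{xy}+Au_y)^* .$$

For large $n$ the noiseless dynamics has a symmetric rest point at $y^*+O(1/n)$. Differences between players relax there at the rate $\gamma/n+O(n^{-2})$. If $\gamma>0$, the rest point is linearly stable, and the Gaussian approximation of [1] gives

$$\langle(x_1-x_2)^2\rangle\simeq 2nD/\gamma \tag{3}$$

for every $D_0$.

We consider any sequence of parameters $(n,D,D_0)$ along which

$$D_0\to0,\qquad \sigma:=\sqrt{D/D_0}\to0,\qquad nD_0\to\theta\in(0,\infty],\qquad D_0\log D\to0 . \tag{4}$$

The number of players may grow arbitrarily fast. With $1/\infty=0$, set

$$\boxed{\ \nu=\tau'(y^*)+\frac{\gamma\,\tau(y^*)^2}{\theta}\ }\qquad\text{that is,}\qquad \nu A_*^2=\frac\gamma\theta-A_x^*-A_y^* . \tag{5}$$

Throughout, inequalities are asserted far enough along the sequence. Positive constants $c,C$ may change from line to line, but never depend on $n$, $D$ or $D_0$. We write $X\asymp Y$ for $cY\le X\le CY$.

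**Theorem.** *Assume (C), (R) and (4).*

*(a) If $\nu>0$, then for every fixed $k$,*

$$\Big(\frac{x_i-x_j}{\sigma}\Big)_{i,j\le k}\ \Longrightarrow\ \Big(\tau(y^*)\,\frac{N_i-N_j}{\sqrt Q}\Big)_{i,j\le k}. \tag{6}$$

*Here the $N_i$ are standard normal, $Q$ is chi-squared with $\nu$ degrees of freedom, and all are independent.*

*(b) If $\nu>0$, then for every $\varepsilon\in(0,\nu)$ there are $c,C,r_0>0$ such that*

$$c\Big(\frac\sigma r\Big)^{\nu+\varepsilon}\le\mathbb P(|x_1-x_2|>r)\le C\Big(\frac\sigma r\Big)^{\nu-\varepsilon}\qquad(\sigma\le r\le r_0). \tag{7}$$

*The absolute moments of order $0<q<\nu$ converge in (6). For $q\ge\nu$ one has $\langle|x_1-x_2|^q\rangle=\sigma^{\nu+o(1)}$.*

*(c) If $\nu<0$, there is $r_0>0$ such that $\liminf\mathbb P(|x_1-x_2|>r_0)>0$.*

## 4. Fluctuations around a competitive equilibrium

Put
$$p=y^*-\bar x,\qquad \mathcal E=D_0+p^2 .$$
By (4), $1/n\le CD_0$ and $D\le D_0$. We call a quantity *negligible* if it is $O(e^{-c/D_0})$. By (4), a negligible quantity is smaller than every power of $\sigma D_0$.

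For a function $X$ of the state, Itô's formula splits $dX$ into a drift $LX\,dt$, a martingale part, and a *boundary term* coming from the $K_i$. Let $[X]$ be the rate of quadratic variation of $X$, and let $\beta(X)$ be the coefficient of $dW_0$. Stationarity gives

$$\begin{aligned}&\langle LX\rangle\ge0&&\text{if the boundary term is non-increasing,}\\ &\langle LX\rangle\le0&&\text{if it is non-decreasing.}\end{aligned} \tag{8}$$

### 4.1. The aggregate

Choose $\zeta_a\in C^2(I)$ with $\zeta_a(x)=x$ for $x\ge a+\sqrt{D_0}$ and

$$\zeta_a'(a)=0,\qquad 0\le\zeta_a'\le1,\qquad|\zeta_a''|\le C/\sqrt{D_0}.$$

Let $\zeta_b$ be the identity flattened in the same way at $b$, and $\zeta$ the identity flattened at both ends. Each differs from the identity by at most $\sqrt{D_0}$.

**Lemma 1.** *There is a function $U\ge0$ with non-increasing boundary term such that*

$$U+D_0\asymp\mathcal E,\qquad LU\le-cp^2+CD_0,\qquad[U]\le CD_0U .$$

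*Moreover $\langle e^{cp^2/D_0}\rangle\le C$.*

*Proof.* Let $Y=\overline{\zeta_a}-y^*=-p+O(\sqrt{D_0})$. Only reflection at $b$ affects $Y$, and it decreases $Y$. Also

$$LY=p\,\overline{\zeta_a'\psi}+O(\sqrt{D_0}),\qquad [Y]\le CD_0 .$$

If $Y>0$, a fixed positive fraction of the players lie above $(a+y^*)/2$, so $\overline{\zeta_a'\psi}\ge c$. Hence $L(Y_+^2)\le-cY_+^2+CD_0$. The same argument applies to $y^*-\overline{\zeta_b}$. Thus

$$U=(\overline{\zeta_a}-y^*)_+^2+(y^*-\overline{\zeta_b})_+^2$$

has the stated properties. For a small constant $\lambda>0$,

$$Le^{\lambda U/D_0}\le\lambda\,(C-cU/D_0)\,e^{\lambda U/D_0}.$$

By (8), $\langle e^{\lambda U/D_0}\rangle\le C$. ∎

In particular, $\mathbb P(|p|>\varepsilon)$ is negligible for fixed $\varepsilon>0$, and all moments of $\mathcal E/D_0$ are bounded. By Hölder's inequality, for any event $B$ and any fixed $\delta\in(0,1)$,

$$\langle\mathcal E\,1_B\rangle\le CD_0\,\mathbb P(B)^{1-\delta}. \tag{9}$$

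Now tag a fixed number $k\ge2$ of players, say $1,\dots,k$. Errors will be measured by the bounded quantity

$$\omega=\max_{i\le k}|x_i-y^*|+S+\sigma+\Big|\frac1{nD_0}-\frac1\theta\Big|,\qquad S=\frac1n\sum_j|x_j-y^*| .$$

We shall also use a counting fact, which follows from $|x_i-\bar x|\le\frac1n\sum_j|x_i-x_j|$:

$$|x_i-\bar x|\ge2\varepsilon\quad\Longrightarrow\quad\#\{j:|x_i-x_j|>\varepsilon\}\ge\frac{\varepsilon n}{b-a}. \tag{10}$$

**Lemma 2.** *Fix $\varepsilon>0$. Call player $i$ remote if $|x_i-y^*|>\varepsilon/6$, and let $\varphi$ be the fraction of remote players.*

*(i) If $\omega>\varepsilon$, then either $\varphi\ge c$ or some tagged player has $|x_i-y^*|>\varepsilon/3$.*

*(ii) If $|p|\le\varepsilon/12$, the fraction of pairs with $|x_i-x_j|>\varepsilon/24$ is at least $c\varphi$.*

*(iii) Up to a negligible term, $\mathbb P(\omega>\varepsilon)\le C\,\mathbb P(|x_1-x_2|>\varepsilon/24)$.*

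*Proof.* The deterministic part of $\omega$ is eventually below $\varepsilon/3$, and $S\le\varepsilon/6+(b-a)\varphi$. This gives (i). Part (ii) is (10) applied to each remote player. By (i) and exchangeability, $\mathbb P(\omega>\varepsilon)\le C\langle\varphi\rangle$. Together with (ii) this gives (iii). ∎

### 4.2. The gaps between players

The force $p\psi$ is typically of order $\sqrt{D_0}$, much larger than the effect we are looking for. We remove it from the gaps in two steps. A change of coordinate removes the term of order $p$, and a weight replaces the term of order $p^2$ by its mean. Set

$$\chi(x)=\frac{\psi_*}{\psi(x,y^*)},\qquad \xi_i=\int_{y^*}^{x_i}\chi(x)\,dx,\qquad\tilde p=y^*-\overline\zeta .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $H=\{z:\sum_i z_i=0\}$. For a parameter $\eta\in[-1,1]$, define

$$Z=\frac h\sigma\,\Pi(\xi_1,\dots,\xi_k),\qquad h=\exp\Big(\tfrac12(A_y^*+\eta)\,\tilde p^{\,2}\Big). \tag{11}$$

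Then $\sigma|Z|\asymp\max_{i,j\le k}|x_i-x_j|$. Introduce on $H$ the operator

$$\mathcal G=\Delta+A_*^2\big[(Z\cdot\nabla)^2-\nu\,Z\cdot\nabla\big].$$

**Lemma 3.** *For $\Phi\in C^2(H)$, everywhere in $I^n$,*

$$L\Phi(Z)=D_0\,\mathcal G\Phi+\eta\,(D_0-\psi_*p^2)\,Z\cdot\nabla\Phi+R, \tag{12}$$

*where*

$$|R|\le C\omega\Big\{p^2|Z||\nabla\Phi|+D_0(1+|Z|)|\nabla\Phi|+D_0(1+|Z|)^2|\nabla^2\Phi|\Big\}. \tag{13}$$

*Furthermore:*

*(i) $[\Phi(Z)]\le CD_0(1+|Z|)^2|\nabla\Phi|^2$.*

*(ii) The boundary term of $Z$ acts only when a tagged player is at an endpoint, and it never increases $|Z|$.*

*(iii) For $k=2$, $\beta(Z)=\sqrt{2D_0}\,\big(\tilde A+O(|\tilde p|)\big)Z$, where $\tilde A\ge\min_xA(x,y^*)>0$.*

*Proof.* Write $A_0(x)=A(x,y^*)$, so that $\chi'=A_0\chi$. Itô's formula gives

$$d\xi_i=f\,dt+\chi(x_i)\big(\sqrt{2D}\,dW_i+\sqrt{2D_0}\,dW_0+dK_i\big),$$

with $f=\chi\,(p\psi+u_y/n)+(D+D_0)\chi'$ evaluated at $(x_i,\bar x)$. At fixed $\bar x$ we have $\partial_\xi=\chi^{-1}\partial_x$. Hence $\partial_\xi\chi=A_0$ and

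$$\partial_\xi f=p\psi\,(A_0-A)+\frac{u_{xy}+A_0u_y}{n}+(D+D_0)(A_0'+A_0^2). \tag{14}$$

Since $A_0-A=pA_y(x,y^*)+O(p^2)$, we have $|\partial_\xi f|\le C\mathcal E$ everywhere. Between the tagged players, $\partial_\xi f=m+O(\omega\mathcal E)$, where

$$m=\psi_*A_y^*\,p^2+D_0\big(A_x^*+A_*^2-\gamma/\theta\big).$$

There we also have $\chi=1+O(\omega)$ and $A_0=A_*+O(\omega)$.

The projection $\Pi$ depends only on differences of coordinates. By the mean value theorem, $z=\sigma^{-1}\Pi(\xi_1,\dots,\xi_k)$ therefore has drift $mz+O(\omega\mathcal E|z|)$. Its martingale part is

$$\sqrt{2D_0}\,\big(A_*z\,dW_0+\Pi(dW_1,\dots,dW_k)\big),$$

up to coefficients of size $O\big(\omega\sqrt{D_0}\,(1+|z|)\big)$.

Next consider $\tilde p$, which has no boundary term. The fraction of players within $\sqrt{D_0}$ of an endpoint is $O(S)$, and $|p|\le S$. Hence

$$\tilde p=p+O(S\sqrt{D_0}),\qquad L\tilde p=-\psi_*p+O(S\sqrt{\mathcal E}+D_0),\qquad[\tilde p]=2D_0\big(1+O(\omega)\big).$$

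It follows that

$$Lh=h\big\{(A_y^*+\eta)(D_0-\psi_*p^2)+O(\omega\mathcal E)\big\},\qquad[h]\le CD_0\omega^2,\qquad h=1+O(\omega).$$

In the product $Z=hz$ the two terms $\psi_*A_y^*p^2$ cancel. The cross variation is $O(\omega D_0(1+|Z|))$. By (5), the drift of $Z$ is

$$\big\{D_0A_*^2(1-\nu)+\eta(D_0-\psi_*p^2)\big\}Z+O\big(\omega p^2|Z|+\omega D_0(1+|Z|)\big).$$

The martingale part of $Z$ has the same form as that of $z$. Itô's formula now gives (12), (13) and (i).

A tagged player at $a$ has $Z_i\le0$ and is pushed up. One at $b$ has $Z_i\ge0$ and is pushed down. This proves (ii). Finally, (iii) holds with $\tilde A$ the average of $\partial_\xi\chi=A_0$ between $\xi_1$ and $\xi_2$. ∎

We shall apply $\mathcal G$ to powers of $\rho=(\lambda^2+|Z|^2)^{1/2}$, for a constant $\lambda\in(0,1]$. With $s=|Z|^2/\rho^2$ one has $Z\cdot\nabla\rho^q=qs\rho^q$ and

$$\mathcal G\rho^q=q\rho^q\Big\{\frac{k-1+(q-2)s}{\rho^2}+A_*^2\big[(2-\nu)s+(q-2)s^2\big]\Big\}. \tag{15}$$

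As $|Z|\to\infty$, the expression in braces tends to $A_*^2(q-\nu)$.

## 5. Probability distribution of the gaps

Equation (12) is accurate only when $\omega$ is small. The rest of the proof controls the configurations in which some players, possibly a tiny fraction, are far from the others.

### 5.1. The upper bound

Fix $0<q<\nu$. Call a function $X$ of the state *admissible* if

- $0\le X\le C$, $\;LX\le C$ and $[X]\le CD_0X^2$;
- its boundary term is non-increasing;
- $\beta(X)\ge\sqrt{D_0}\,(cX-C\sigma^q)$ for small $p$.

Here "for small $p$" means on $\{|p|\le\varepsilon\}$ for some fixed $\varepsilon>0$.

An average of admissible functions with common constants is admissible. This is where (R) will matter: a common shock moves all the gaps in the same direction, so its effect does not average out over pairs. The next lemma uses this noise to absorb a quadratic error.

**Lemma 4.** *Let $X$ be admissible and let $e\ge0$ be a function of the state. Suppose that, for small $p$,*

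$$LX\le\mathcal E(-cX+CX^2)+e .$$

*Then there is an admissible $\hat X\asymp X$ such that, for small $p$,*

$$L\hat X\le-c'\mathcal E\hat X+C'(e+D_0\sigma^q).$$

*The new constants depend only on the old ones and on the game.*

*Proof.* Put $Y=X+\kappa UX^2$, with $U$ from Lemma 1 and a constant $\kappa>0$. Then

$$LY=(1+2\kappa UX)LX+\kappa X^2LU+\kappa U[X]+2\kappa X[U,X],$$

where $[U,X]$ is the rate of cross variation. The last two terms are at most $C\kappa D_0X^2$.

For any fixed $\kappa$ we have $1\le1+2\kappa UX\le2$ for small $p$. Choose $\kappa$ so large that the term $-c\kappa p^2X^2$ coming from $LU$ outweighs the term $2Cp^2X^2$ coming from $LX$. Then, for small $p$,

$$LY\le-c\mathcal EX+C_1D_0X^2+2e .$$

Since $|\beta(U)|\le C\sqrt{D_0U}$, we also have $\beta(Y)\ge\sqrt{D_0}\,(cX-C\sigma^q)$ for small $p$. Therefore

$$[Y]\ge\beta(Y)^2\ge D_0\,(c_1X^2-C\sigma^{2q}).$$

Set $M=2C_1/c_1$ and $\hat X=1-\exp(-MY)$. For small $p$,

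$$L\hat X=M\exp(-MY)\Big(LY-\frac M2[Y]\Big)\le M\exp(-MY)\big(-c\mathcal EX+2e+CD_0\sigma^{2q}\big).$$

Since $Y$ is bounded, $\exp(-MY)\asymp1$ and $\hat X\asymp Y\asymp X$. This gives the required inequality.

The function $\hat X$ increases with $X$ and with $U$, so its boundary term is non-increasing. The other conditions for admissibility follow from the formulas above. ∎

**Proposition 5.** *If $0<q<\nu$, then $\langle|x_1-x_2|^q\rangle\le C\sigma^q$.*

*Proof.* For each pair $i\ne j$, form $Z_{ij}$ and $\omega_{ij}$ with $k=2$ and a small $\eta>0$. Let

$$X_{ij}=\sigma^q(1+|Z_{ij}|^2)^{q/2}\asymp(\sigma+|x_i-x_j|)^q .$$

With $\lambda=1$ we have $sX_{ij}\ge\frac12X_{ij}-C\sigma^q$. Lemma 3 thus shows that $X_{ij}$ is admissible, and that $LX_{ij}\le C\mathcal EX_{ij}$ everywhere.

By (15), $\mathcal GX_{ij}\le-cX_{ij}+C\sigma^q$. Fix $\eta$ so small that the term with $\eta D_0$ in (12) uses at most half of this gain. The term with $-\eta\psi_*p^2$ supplies a further gain, proportional to $p^2$. For small enough $\varepsilon$, the two gains absorb $R$ on $\{\omega_{ij}\le\varepsilon\}$. Hence

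$$LX_{ij}\le\mathcal E\big(-cX_{ij}+C\sigma^q+CX_{ij}1_{\{\omega_{ij}>\varepsilon\}}\big).$$

Suppose $\omega_{ij}>\varepsilon$. By Lemma 2(i), either $\varphi\ge c$, or both players are remote, or $|x_i-x_j|>\varepsilon/6$. In the last case $X_{ij}\ge c$. It follows that

$$LX_{ij}\le\mathcal E(-cX_{ij}+CX_{ij}^2)+C\mathcal E\big(\sigma^q+\varphi^2+1_{\{i,j\text{ both remote}\}}\big).$$

Apply Lemma 4 to each pair, and let $F$ be the average of the $\hat X_{ij}$. The fraction of pairs with both players remote is at most $\varphi^2$. By Lemma 2(ii), $\varphi\le CF$ for small $p$. So $F$ is admissible and, for small $p$,

$$LF\le\mathcal E(-cF+CF^2)+C\mathcal E\sigma^q .$$

Apply Lemma 4 again, now to $F$. For some $\varepsilon'>0$ we obtain, everywhere,

$$L\hat F\le-c\mathcal E\hat F+C\mathcal E\sigma^q+C\,1_{\{|p|>\varepsilon'\}} .$$

By (8) and Lemma 1, $D_0\langle\hat F\rangle\le\langle\mathcal E\hat F\rangle\le CD_0\sigma^q$. By exchangeability, $\langle\hat F\rangle\asymp\langle X_{12}\rangle$. ∎

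### 5.2. The lower bound

We now need a function which tends to grow. Two devices make this possible. We tag three players, so that $H$ is a plane and the individual noise increases every positive power of $\rho$ on average. We also keep only the widest triples, which removes the effect of the endpoints. Here $\nu$ may have either sign.

**Proposition 6.** *Fix $\mu,q_1>0$ and $\delta\in(0,1)$. There are $c,r_0>0$ such that*

$$\mathbb P(|x_1-x_2|>r)^{1-\delta}\ge c\,(\sigma/r)^q-q^{-1}e^{-c/D_0} \tag{16}$$

*for all $r\in[\sigma,r_0]$ and all $q\in(0,q_1]$ with $q\ge\nu+\mu$. The constants do not depend on $q$ or $r$.*

*Proof.* **One triple.** For $j\ge3$, form $Z_j$, $\rho_j$ and $\omega_j$ from the players $1,2,j$, with $\eta=-\min(1,A_*^2\mu/4)$. Since $\rho^{-2}=(1-s)/\lambda^2$, equation (15) with $k=3$ gives

$$\mathcal G\rho^q\ge q\rho^q\Big\{\frac{2(1-s)^2}{\lambda^2}+A_*^2\mu-C(1-s)\Big\}\ge\tfrac12A_*^2\mu\,q\rho^q ,$$

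once $\lambda$ is fixed small enough.

Let $\Lambda=C_0r/\sigma$. We choose the constant $C_0\ge2$ so that $\rho_j>\Lambda$ forces a gap larger than $r$ within the triple. Take a smooth function $T$ such that $T(v)=v$ for $v\le\log\Lambda$, $T$ is constant for $v\ge1+\log\Lambda$, $0\le T'\le1$ and $|T''|\le C$. Put

$$\Phi=\exp\big(qT(\log\rho)\big),\qquad \Phi_j=\Phi(Z_j).$$

Then

$$c\le\Phi\le C\Lambda^q,\qquad|\nabla\Phi|\le q\Phi/\rho,\qquad|\nabla^2\Phi|\le Cq\Phi/\rho^2 .$$

Let $B_j=\{\omega_j>\varepsilon\}\cup\{\rho_j>\Lambda\}$. The middle term of (12) equals $|\eta|(\psi_*p^2-D_0)|Z||\nabla\Phi|$. Outside $B_j$, its negative part uses at most half of the gain from $\mathcal G$. If $\varepsilon$ is small, its positive part absorbs the first term of (13), and the remaining gain absorbs the rest of (13). So $L\Phi_j\ge cqD_0$ outside $B_j$. Since $|L\Phi_j|\le Cq\mathcal E\Lambda^q$ everywhere,

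$$L\Phi_j\ge cqD_0-Cq\,\mathcal E\Lambda^q\,1_{B_j}. \tag{17}$$

**The widest triples.** Let $\ell$ be the distance from $y^*$ to the nearer endpoint, and let $n'=\lfloor\ell n/(4(b-a))\rfloor$. Define

$$V=\max_{J\subset\{3,\dots,n\},\ |J|=n'}\ \frac1{n'}\sum_{j\in J}\Phi_j .$$

Tanaka's formula, applied repeatedly, gives

$$dV=\frac1{n'}\sum_{j\in J^*}d\Phi_j+d\Gamma .$$

Here $J^*$ is a maximizing set, which depends on the state, and $\Gamma$ is non-decreasing.

We claim that, if $r_0$ is small, this sum has no boundary term while $|p|\le\ell/4$. Otherwise some $j\in J^*$ has $\nabla\Phi(Z_j)\ne0$ while one of the players $1,2,j$ is at an endpoint. Then $\rho_j\le e\Lambda$, so the three players are within $Cr_0\le\ell/4$ of each other. Hence $|x_1-\bar x|\ge\ell/2$.

By (10), at least $n'$ players $j'\ge3$ are then farther than $\ell/4$ from player 1. For small $r_0$, each such $\Phi_{j'}$ equals the maximum value of $\Phi$. So $J^*$ contains only indices at which $\Phi$ is maximal, and there $\nabla\Phi=0$. This contradiction proves the claim.

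**Averaging.** Let $w=w(\tilde p)\in[0,1]$ be smooth, equal to $1$ for $|\tilde p|\le\ell/16$ and to $0$ for $|\tilde p|\ge\ell/8$. By the claim, $d(wV)$ consists of a drift, a martingale part and the non-decreasing term $w\,d\Gamma$. By (17), the drift is at least

$$cqD_0-Cq\,\mathcal E\Lambda^q\,\frac1n\sum_{j\ge3}1_{B_j}-C\Lambda^q\,1_{\{|\tilde p|>\ell/16\}} .$$

Its stationary average is at most zero. Divide by $qD_0\Lambda^q$ and use (9) to get

$$c\Lambda^{-q}\le C\,\mathbb P(B_3)^{1-\delta}+q^{-1}e^{-c/D_0}.$$

Finally take $r_0\le\varepsilon/24$. By Lemma 2(iii) and the choice of $C_0$, we have $\mathbb P(B_3)\le C\,\mathbb P(|x_1-x_2|>r)$ up to a negligible term. This proves (16). ∎

*Proof of (7).* The upper bound is Proposition 5 with Markov's inequality. For the lower bound, use (16) with $q=\nu+\varepsilon/2$ and $1-\delta=q/(\nu+\varepsilon)$. The last term of (16) is then $o(\sigma^q)$. ∎

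*Proof of (c).* Take $\mu=|\nu|$, $q_1=1$, $\delta=\frac12$ and $q=1/\log(1/\sigma)$. We may assume $r_0\le1$, so that $(\sigma/r_0)^q\ge e^{-1}$. The last term of (16) tends to zero by (4). ∎

### 5.3. The limit law

*Proof of (a).* Fix $k$ and take $\eta=0$. By Proposition 5 and Lemma 2(iii), $Z$ is tight and $\omega\to0$ in probability.

We first show that the tagged players are unlikely to touch an endpoint during a time $1/D_0$. Let

$$X=U^2+\Xi,\qquad \Xi=\frac1n\sum_j(\xi_1-\xi_j)^2 .$$

The boundary term of $X$ is non-increasing. When $x_1$ is an endpoint, either $|p|\ge\ell/2$ or $|x_1-\bar x|\ge\ell/2$, and in both cases $X\ge c$. By Lemma 1 and (14),

$$LX\le C\,(D_0U+\mathcal E\,\Xi+D).$$

The variable $\Xi$ is bounded and tends to zero in probability. By Lemma 1 and the Cauchy–Schwarz inequality, $\langle X\rangle\to0$ and $\langle(LX)_+\rangle=o(D_0)$. Optional stopping gives

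$$c\,\mathbb P\Big(\sup_{t\le1/D_0}X\ge c\Big)\le\langle X\rangle+D_0^{-1}\langle(LX)_+\rangle\longrightarrow0 .$$

The same holds for each tagged player.

Now let $\Phi\in C_c^\infty(H)$. Integrate (12) up to time $1/D_0$, stopping if a tagged player touches an endpoint, and take expectations. Since $\Phi$ and $\mathcal G\Phi$ are bounded, the stopping changes their contributions by $o(1)$. Also $\langle|R|\rangle\le C\langle\omega\mathcal E\rangle=o(D_0)$. Stationarity therefore gives $\langle\mathcal G\Phi(Z)\rangle\to0$. So every limit law $\pi$ of $Z$ satisfies

$$\int\mathcal G\Phi\,d\pi=0\qquad\text{for all }\Phi\in C_c^\infty(H). \tag{18}$$

Echeverría's theorem [16, Theorem 4.9.17] states that, when the martingale problem for $\mathcal G$ is well posed, a probability measure satisfying (18) is stationary for the corresponding diffusion. Here the diffusion is

$$dZ=A_*^2(1-\nu)Z\,dt+\sqrt2\,(A_*Z\,dW_0+dW),$$

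with $W$ a Brownian motion in $H$. It has Lipschitz coefficients and is elliptic, so it has at most one stationary law.

Consider the function

$$g(Z)=(1+A_*^2|Z|^2)^{-(\nu+k-1)/2}.$$

It is integrable on $H$ because $\nu>0$. Direct differentiation gives

$$\mathcal G\Phi=g^{-1}\,\nabla\cdot\big(g\,(\mathrm{Id}+A_*^2ZZ^{\mathsf T})\nabla\Phi\big).$$

So the normalized $g$ satisfies (18), and it must be the density of $\pi$. It is the density of $\Pi(N_1,\dots,N_k)/(A_*\sqrt Q)$. Since $\omega\to0$ in probability, (11) gives $Z_i-Z_j=(1+o(1))(x_i-x_j)/\sigma$ in probability. This proves (6). ∎

*End of the proof of (b).* For $q<\nu$, Proposition 5 with a slightly larger exponent gives uniform integrability, so the moments converge. For $q\ge\nu$, boundedness of $I$, Proposition 5 and (7) at $r=r_0$ give

$$c\,\sigma^{\nu+\varepsilon}\le\langle|x_1-x_2|^q\rangle\le C\sigma^{\nu-\varepsilon}$$

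for every small $\varepsilon>0$. ∎

### 5.4. Discussion and applications

Formula (6) says that at a given instant the players form a Gaussian cloud of width $\sigma\tau(y^*)/\sqrt Q$. This width is random, and it carries the Pareto tail. When $\nu>2$, part (b) gives

$$\langle(x_1-x_2)^2\rangle\sim\frac{2D}{\gamma/n+\big(\tau'(y^*)-2\big)A_*^2D_0}.$$

This is close to the Gaussian value (3) when $nD_0$ is small, but it stops growing with $n$ when $nD_0$ is large. When $0<\nu<2$, the variance is $(D/D_0)^{\nu/2+o(1)}$, which is no longer proportional to $D$.

For examples, take the commons (1) with $I=[\frac12,\frac32]$, so that $y^*=1$.

**Power returns.** For $\Psi(x)=x^\alpha$ with $0<\alpha<1$, one finds $\tau(y)=y/(1-\alpha)$ and $\gamma=1$. Hence

$$\nu=\frac1{1-\alpha}+\frac1{(1-\alpha)^2\,\theta}.$$

More players make the tail heavier, down to the limiting exponent $1/(1-\alpha)$. The exponent diverges as $\alpha\to1$. The Cournot and taxed examples of [1] have $A_*=0$, so they sit at this degenerate end and are not covered by (R).

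**Logarithmic returns.** For $\Psi(x)=1+\log x$ one finds $\nu=1+2/\theta$. When $nD_0\to\infty$ this is Zipf's exponent.

**Taxes.** Let $v=(1-y)x^\alpha$, and take the quadratic tax of [1], namely $u=v-v^2/(2c_0)$ with $c_0\ge1$. Then $A_y^*=-\alpha/c_0$. The tax raises the exponent by $\alpha/\big(c_0(1-\alpha)^2\big)$, although the incomes being taxed vanish in the limit.

**Quadratic returns.** For $\Psi(x)=x-x^2/4$ one finds $\tau(y)=2-y$ and $\gamma=5/4$. Hence

$$\nu=\frac5{4\theta}-1 .$$

The symmetric rest point is a strict Nash equilibrium, because each payoff is positive there and is strictly log-concave in the player's own strategy wherever it is positive. The rest point is also linearly stable for all large $n$.

Now take $D_0=\theta/n$ and $D=n^{-10}$. The Gaussian formula (3) predicts gaps of order $n^{-9/2}$ for every $\theta$. By the theorem, this is the typical size when $\theta<5/4$. When $\theta>5/4$, gaps of order one have a probability bounded away from zero.

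## 6. Conclusions

At a perfectly competitive equilibrium with diminishing returns, the market turns weak common shocks into multiplicative noise on the differences between players. In the regime (4), the sign of one local quantity $\nu$ decides the outcome. Positive $\nu$ gives a Student law with a Pareto tail, and negative $\nu$ gives inequality of order one. When $nD_0\to\infty$, the exponent is set by the shape of the utility alone. This gives a precise form to the link between competition and Pareto's law suggested in [1].

Several questions remain open. We have not determined the behaviour at $\nu=0$, where Proposition 6 gives only lower bounds, nor the shape of the unequal state for $\nu<0$. Players with different adjustment rates, unbounded strategy sets and games with several equilibria also lie outside the theorem.
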